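\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\nslot}{N_{\mathrm{s}}}
\newcommand{\Rsum}{R_{\mathrm{sum}}}
\newcommand{\load}{\mathsf{G}}
\newcommand{\oP}{o_{\mathrm{P}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Simple Achievability Proof for\\ Irregular Repetition Slotted ALOHA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the sum rate achievability theorem of Paolini, Valentini, Tralli, and Chiani for irregular repetition slotted ALOHA (IRSA) over the binary adder channel, with independent and uniformly placed replica patterns. The replicas left when decoding stops are counted in three ways, and comparing the counts gives the threshold condition. No tree approximation or differential equation is needed, and Chebyshev's inequality is the only concentration tool. The proof covers every rate below the threshold, and the threshold itself whenever the recursion defining it tends to zero there. An example shows that this proviso cannot be dropped.
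\end{abstract}

\section{Introduction}

In irregular repetition slotted ALOHA (IRSA) \cite{Liva}, users repeat their packets in random slots and the receiver runs successive interference cancellation (SIC). Paolini, Valentini, Tralli, and Chiani \cite{PVTC} combined IRSA with the codebooks of Bar-David, Plotnik, and Rom (BPR) \cite{BPR} and obtained an achievable sum rate over the adder channel \cite[Theorem~1]{PVTC}. Their proof is a reduction to the statement that SIC loses a vanishing fraction of the packets below the density evolution threshold. That statement contains the difficulty, and it is quoted from \cite{GS,SPL}.

There are two standard ways to prove it. The shorter one shows that the neighborhood of a user, to any fixed depth, converges to a branching process. It then evaluates the decoder on the limiting tree and lets the depth grow \cite{LMS,RU,Molloy}. The other follows the residual graph with differential equations \cite{LMSS}.

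The work closest to this paper concerns cores of random graphs. Janson and Luczak \cite{JL07} give the half-edges random lifetimes and appeal to the convergence of empirical distributions. Kim's cut-off line algorithm \cite{Kim} is a related device that also handles uniform hypergraphs. In IRSA terms, these papers treat users who all send the same number of replicas. Van der Hofstad, Komj\'athy, and Vadon \cite{HKV} adapted the lifetime method to the giant component of irregular bipartite graphs. There it leads to a death process with occasional instantaneous jumps, which needs its own analysis.

In this paper we borrow the random labels of \cite{JL07,Kim}, but give users and slots one cut-off level each. Whichever level moves, the \emph{product} of the two behaves in the same way. The course of decoding therefore need not be followed, and it is enough to inspect the final state. This proves the achievability theorem for every bounded-degree IRSA distribution and every load at which the density evolution recursion tends to zero. These loads include all those below the threshold. The statement in \cite{PVTC} also includes the threshold load unconditionally, and we show that it can fail there. We end with a comment on the separate converse in \cite{PVTC}.

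\section{IRSA over the Multi-Packet Reception Channel}\label{sec:irsa}

\subsection{Access Protocol}

A frame has $\nslot$ slots and serves $K=a\nslot$ users, who act independently. A user contends with probability $\pi>0$, so the load is $\load=\pi a$. A contending user has degree $d\in\{2,\dots,\bar d\}$ with probability $\Lambda_d$. It sends a replica of its packet in each slot of a uniformly random $d$-set of slots, called its \emph{pattern}. We write $\Lambda(x)=\sum_d\Lambda_dx^d$ and $\eta=1/\Lambda'(1)$.

\subsection{SIC Receiver and Load Threshold}

Fix an integer $T\geq1$. As long as some slot holds between $1$ and $T$ replicas of undecoded packets, the SIC receiver decodes these packets and cancels all their replicas.

Let $\psi(\mu)$ be the probability that a Poisson variable of mean $\mu$ is at least $T$. Define
\begin{equation}\label{eq:de}
p_0=1,\qquad p_\ell=\psi\big(\load\Lambda'(p_{\ell-1})\big),
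\end{equation}
and $\load^*=\load^*(\Lambda,T)=\sup\{\load>0:p_\ell\to0\}$. Each $p_\ell$ is nondecreasing in $\load$, so $p_\ell\to0$ for all $\load<\load^*$. We use \eqref{eq:de} only as the definition of a sequence of numbers, and assume no link between it and the receiver.

\section{The IRSA-BPR Scheme}\label{sec:bpr}

We recall the scheme of \cite{PVTC}.

\subsubsection{Channel model}
Each user inputs $0$ or $1$, and the binary adder channel outputs the real sum of the inputs.

\subsubsection{Codebooks and encoding}
Fix $0<\epsilon<1$, and let $m=\lfloor\epsilon^{-1}\log_2K\rfloor$ and $M=2^m-1$. The BPR words are the vectors $(\beta,\beta^3,\dots,\beta^{2T-1})$, for nonzero $\beta\in\mathrm{GF}(2^m)$, written as $mT$ bits.

Distinct sets of at most $T$ words have distinct sums, even modulo $2$. Otherwise their symmetric difference would give between $1$ and $2T$ distinct nonzero elements with $\sum\beta^j=0$ for all odd $j<2T$. By squaring, this would hold for all $1\leq j\leq2T$, which is impossible because a Vandermonde matrix is invertible.

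The users receive disjoint codebooks of $\lfloor M/K\rfloor$ words. A contending user maps its uniformly distributed message to a word, appends a $1$, and sends this block in the slots of its pattern. All other inputs are $0$. The patterns have the law given in Section~\ref{sec:irsa}, and the receiver can compute a user's pattern from its word (see the Appendix). The average sum rate is
\begin{equation}\label{eq:rate}
\Rsum=\load\,\frac{\log_2\lfloor M/K\rfloor}{1+mT}\ \longrightarrow\ \frac{1-\epsilon}{T}\,\load
\end{equation}
as $\nslot\to\infty$. It stays below its limit, since $\log_2K\geq\epsilon m$.

\subsubsection{Iterative decoding}
The appended symbol tells the receiver how many blocks a slot holds. If there are at most $T$, their sum identifies the words, and hence the users, messages, and patterns. All their replicas can then be subtracted exactly. The iterative decoder is thus the SIC receiver of Section~\ref{sec:irsa}, and it never outputs a wrong message. If $U$ contending users are left undecoded, the per-user error probability is $P_{\mathrm u}=\mathbb E[U]/(\pi K)$.

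\section{Results}\label{sec:results}

We write $\oP(1)$ for a term that tends to zero in probability.

\begin{theorem}\label{th:main}
Consider the IRSA-BPR scheme of Section~\ref{sec:bpr} with $\Lambda$, $T$, $a$, $\pi$, and $0<\epsilon<1$ fixed. Suppose that
\begin{equation}\label{eq:ach}
\Rsum\leq\frac{1-\epsilon}{T}\,\load^*(\Lambda,T)
\end{equation}
for all large $\nslot$. If $\load=\load^*$, suppose also that $p_\ell\to0$. Then $P_{\mathrm u}\to0$ under iterative decoding as $\nslot\to\infty$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:rate} we have $\load\leq\load^*$, so $p_\ell\to0$. It suffices to show that $U/K=\oP(1)$.

Condition on the degrees. By the law of large numbers we may assume that $(\load\Lambda_d+o(1))\nslot$ users have degree $d$, so that there are $n\sim\load\nslot/\eta$ replicas. We may also let all replicas choose their slots independently. The true model is this one conditioned on no user repeating a slot, an event whose probability is at least $(1-\bar d^{\,2}/\nslot)^K$ and so stays away from zero. Equivalently, give each user one \emph{stub} per replica, throw $n$ further stubs independently into the slots, and join the user side to the slot side by a uniform matching.

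\emph{1) Decoding while matching.} Give the $2n$ stubs independent uniform labels in $(0,1)$, and give each side a \emph{level}, initially $1$. A remaining stub is \emph{ready} if it lies in a slot with at most $T$ remaining stubs, or if it belongs to a user who has already lost a stub. Fix an order of the stubs, independent of the labels, and repeat the following step $n$ times.
\begin{quote}
Pick the first ready stub, or the first remaining stub if none is ready. Match it to the remaining stub with the largest label on the other side, and lower the level of that side to this label. Remove both stubs.
\end{quote}

Given the slots of the stubs and the pairs and levels so far, the remaining labels are independent and uniform below the level of their side. Indeed, a step preserves this property: the picked stub is chosen without reading its label, and independent uniform variables, given the position and value of their maximum, are otherwise independent and uniform below it.

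This has two consequences. First, each partner is uniform among the remaining stubs of its side, so the matching is uniform. Second, with $j$ stubs left on each side, a step multiplies the product of the levels by a factor that is independent of the past and distributed as the maximum of $j$ uniform variables, \emph{whichever level moves}. The $n$ successive products therefore have the same law as if one level always moved. That is, they are distributed as $n$ independent uniform variables listed in decreasing order.

Consider the first moment at which no stub is ready. Let $k$ be the number of stubs then left on each side, and let $p$ and $q$ be the user and slot levels. Every user who has lost a stub by then is decoded by SIC. To see this, note that its first lost stub was matched in a slot with at most $T$ remaining stubs. By induction, all replicas removed earlier belong to users that SIC decodes. So when SIC halts, that slot holds at most $T$ undecoded replicas, and hence none. It follows that $U\leq k$.

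\emph{2) Three counts of $k$.} For $t\in[0,1]$, let
\begin{itemize}
\item $A(t)$ count the user stubs whose user has all its labels below $t$;
\item $B(t)$ count the slot stubs with label below $t$ that share their slot with at least $T$ other such stubs;
\item $C(t)$ count the successive products that are below $t$.
\end{itemize}
Here $A$ and $B$ refer to all the original stubs. When no stub is ready, each user has all or none of its stubs, and each slot has more than $T$ or none. Hence
\begin{equation}\label{eq:counts}
k\leq A(p),\qquad k\leq B(q),\qquad k=C(pq).
\end{equation}
For fixed $t$, Chebyshev's inequality gives, in probability,
\begin{equation}\label{eq:lln}
\frac{A(t)}n\to t\eta\Lambda'(t),\quad
\frac{B(t)}n\to t\psi\Big(\frac{\load t}{\eta}\Big),\quad
\frac{C(t)}n\to t .
\end{equation}
Indeed, $C(t)$ is binomial, and a user of degree $d$ contributes $d$ to $A(t)$ with probability $t^d$, independently of the other users. For $B(t)$, take two given slot stubs. They lie in different slots with probability $1-1/\nslot$. The numbers of other stubs with label below $t$ in these slots are then multinomial counts, which converge to independent Poisson variables of mean $\load t/\eta$. So the first two moments of $B(t)/n$ tend to the stated limit and its square.

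The three counts are nondecreasing in $t$ and their limits are continuous. Applying \eqref{eq:lln} on a fine finite grid therefore shows that it holds uniformly in $t$. We may thus substitute it into \eqref{eq:counts}, which gives $k/n=pq+\oP(1)$ and
\begin{equation}\label{eq:final}
pq-\min\big\{p\,\eta\Lambda'(p),\ q\,\psi(\load q/\eta)\big\}\leq\oP(1).
\end{equation}

\emph{3) Comparison.} The left side of \eqref{eq:final} is a continuous function on $[0,1]^2$. Suppose it is nonpositive at a point $(x,y)$ with $xy>0$. Then $y\leq\eta\Lambda'(x)$ and
\[
x\leq\psi(\load y/\eta)\leq\psi\big(\load\Lambda'(x)\big).
\]
Induction in \eqref{eq:de} gives $p_\ell\geq x$ for all $\ell$, contradicting $p_\ell\to0$. The function therefore has a positive minimum on each compact set $\{xy\geq\delta\}$, $0<\delta\leq1$. By \eqref{eq:final}, $pq=\oP(1)$, and so $U/n\leq k/n=\oP(1)$.
\end{IEEEproof}

\begin{remark}
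The counts $A$ and $B$ involve one user or one slot at a time, and they do not depend on the matching. The identity $k=C(pq)$ is all that connects them. It takes the place of the independence of messages on a tree, so that cycles, neighborhoods, and decoding rounds never appear. Product formulas for the number of remaining edges are familiar from the limits computed in \cite{LMSS,HKV}. Here the product has an exact law at every finite $n$, whatever the degrees.
\end{remark}

The rest of this section is not needed for Theorem~\ref{th:main}. It explains how the theorem relates to the statements in \cite{PVTC}. The extra assumption at $\load=\load^*$ is absent there, because \cite[Remark~1]{PVTC} takes $p_\ell\to0$ to hold at the threshold too. The next example shows that the assumption cannot be dropped.

\begin{example}
Let $\Lambda(x)=x^2$ and $T=2$. The recursion \eqref{eq:de} has a positive fixed point exactly when $2\load\geq c$, where $c=\min_{\mu>0}\mu/\psi(\mu)\approx3.35$. So $\load^*=c/2$. Take $a=2$ and $\pi=c/4$. Then $\load=\load^*$ and \eqref{eq:ach} holds.

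View the slots as vertices and the patterns as edges. SIC decodes no edge of the $3$-core, the largest subgraph of minimum degree at least $3$. By the central limit theorem, at least $c\nslot/2+\sqrt{\nslot}$ users contend with probability bounded away from zero. The expected number of pairs of equal patterns is bounded. Hence there are at least $\lceil c\nslot/2\rceil$ distinct edges with probability bounded away from zero. Given this event, the first $\lceil c\nslot/2\rceil$ of them form a uniform random graph with that many edges.

By \cite[Theorem~1.3(ii)]{JL08}, such a graph has a nonempty $3$-core with probability tending to $1/2$, and the core then has $(b+\oP(1))\nslot$ edges for a constant $b>0$. Thus $P_{\mathrm u}$ does not tend to zero.
\end{example}

We turn to the converse \cite[Theorem~2]{PVTC}, which concerns any protocol sending replicas of BPR blocks, coordinated or not. Let $l_i$ be the number of blocks in slot $i$, and let $S=\sum_i\min\{l_i,T\}$. The claim is that vanishing error probability under optimum decoding forces $\load\leq\lim\mathbb E[S]/\nslot$, and in particular $\lim\Rsum\leq1-\epsilon$.

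For the iterative decoder this bound is immediate. Slot $i$ delivers at most $\min\{l_i,T\}$ packets, so $\load(1-P_{\mathrm u})\leq\mathbb E[S]/\nslot$. For optimum decoding it does not hold in the stated generality, as a classical coin-weighing device (see \cite{CM}) shows.

\begin{example}
Assign three slots to four teams of at most $T$ users each. Let $z_i$ be the sum of the blocks of the contending users in team $i$. Place the replicas so that the slots output
\[
z_2+z_3+z_4,\qquad z_1+z_3+z_4,\qquad z_1+z_2+z_4 .
\]
The sum of these outputs equals $z_4$ modulo $2$, which identifies the words of team $4$ and hence $z_4$. The three equations then give $z_1$, $z_2$, and $z_3$, and so all the words. Any $a<4T/3$ can thus be served without error for large $\nslot$. If $\pi a>T$, then \eqref{eq:rate} gives $\lim\Rsum>1-\epsilon$.
\end{example}

\section{Conclusion}

The IRSA-BPR achievability theorem, with the proviso at the threshold load, follows from three counts of the stubs left when decoding stops. The product law behind the third count does not depend on which stubs are declared ready, as long as the rule reads no unexposed label. It may therefore be useful for other cancellation rules, such as those of coded slotted ALOHA.

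\section*{Appendix}

This appendix concerns the patterns, which must have the IRSA law and be computable from the transmitted words. The Appendix of \cite{PVTC} gives one map from messages to patterns, common to all users. It has the required law when $\binom{\nslot}{d}$ divides $\lfloor M/K\rfloor\Lambda_d$ for every $d$, and Theorem~\ref{th:main} then applies to it.

For arbitrary $0<\epsilon<1$, draw an independent pattern for each BPR word and give the table to the receiver. Different users send different words, so their patterns are independent and have exactly the IRSA law. Theorem~\ref{th:main} then controls $P_{\mathrm u}$ averaged over the table, and for each $\nslot$ some fixed table does at least as well.

Some dependence on the user is unavoidable when $\epsilon>1/2$. A common map then takes at most $M/K=o(\nslot)$ values. Only $o(\nslot)$ slots are used, so SIC decodes only $o(\nslot)$ packets.

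\end{document}
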